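\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\sA}{\mathsf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\LN}{LN}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diver}{div}

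\title[Infinite-width limits of transformers]{Quantitative Infinite-Width Limits of\\ Transformers and of Their Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the infinite-width limit of transformers with the usual $1/\sqrt n$ attention scaling, any fixed depth and finitely many heads, both at initialization and during gradient training in the neural tangent parametrization. The limit is a composition of Gaussian processes that evolves by an explicit nonlinear flow. The finite-width error is of order $n^{-1/2+\eps}$. For the square loss this holds uniformly in training time, under a positivity condition satisfied by generic data. The results cover every smooth tensor program that feeds centered inner products back at their fluctuation scale, with shared and transposed weights and without non-degeneracy assumptions. The limit is not a kernel method: it learns a retrieval task in dimension $d$ to any fixed accuracy from $O(d)$ samples, whereas no fixed power of $d$ suffices for kernel methods.
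\end{abstract}

\maketitle

\section{Introduction}

An attention head of width $n$ \cite{Vas17} maps token representations $h_1,\dots,h_N\in\R^n$ to the vectors $\sum_j a_{ij}W^vh_j$, where
\begin{equation}\label{eq:attention}
a_{ij}=\softmax(s_{i1},\dots,s_{iN})_j,\qquad s_{ij}=\frac1{\sqrt n}(W^qh_i)^\top(W^kh_j),
\end{equation}
and the weights are initialized with independent $\cN(0,1/n)$ entries. We call the numbers $s_{ij}$ \emph{scores}.

For most architectures, two statements describe the limit $n\to\infty$. At initialization the network is a Gaussian process \cite{Nea96,Yan19}. When trained with learning rates of order $1/n$, it is a kernel method, governed by a constant neural tangent kernel \cite{JGH18,YL21}. Agazzi, Mosig Garc\'ia and Trevisan \cite{AMT26} recently made the first statement quantitative for tensor programs. These theories include attention only after $1/\sqrt n$ is replaced by $1/n$, or after the number of heads is sent to infinity \cite{HBSN20}. For independent $W^q$ and $W^k$, the first change makes all scores vanish in the limit, so that attention becomes a plain average. With the scaling \eqref{eq:attention} the scores stay random, and the limit has been identified for one attention layer at initialization \cite{SKI25}.

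This work treats the scaling \eqref{eq:attention} at any depth and throughout training, with error bounds. Both classical statements fail, and we identify what replaces them.

\subsection{Tensor programs with scores}
We add one instruction to the tensor programs of \cite{Yan19,Yan20}.

\subsubsection*{Inputs}
A program has an input $x\in\R^d$ and finitely many weight matrices, or $\sA$-vars, $W=A/\sqrt n$ with $A\in\R^{n\times n}$. The vector $\theta$ collects the entries of all the matrices $A$. Its initial value $\theta_0$ is standard Gaussian.

\subsubsection*{Operations}
A function is \emph{tame} if it is smooth and its derivatives of every order $k\ge0$ grow at most polynomially. Each of the finitely many lines of a program defines a vector in $\R^n$ from earlier ones. Numbers are identified with constant vectors. The lines are:
\begin{itemize}
\item \textsc{MatMul}: $Wh$ or $W^\top h$;
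\item \textsc{NonLin}: $\phi(h_1,\dots,h_k;x)$, with $k\ge0$ and $\phi$ tame, applied componentwise;
\item \textsc{Kernel}: the number $n^{-1}h^\top h'$;
\item \textsc{Score}: the number $n^{-1/2}h^\top h'$.
\end{itemize}
We list the scores in their order of appearance as $s(x;\theta)\in\R^m$. The last one is the output.

The vector $b=W\one$ is initially standard Gaussian, and a gradient step on $A$ induces the same gradient step on $b$. Biases, columns of embedding matrices and readout vectors are represented in this way. The usual readout $n^{-1/2}o^\top h$ is then a \textsc{Score} line. Layers whose widths are fixed multiples of $n$ are split into blocks.

\subsubsection*{The open program}
A program without \textsc{Score} lines is called \emph{plain}. The master theorem for plain programs, in the form of \cite{GY22}, states the following. For every vector $h$ and every fixed input, $c=n^{-1}\sum_ih_i$ converges at $\theta=\theta_0$, in every $L^p$ with $p<\infty$, to a constant $\bar c$. This constant is computed by the Gaussian recursion of \cite{Yan20}.

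Given any program, replace the result of its $j$-th \textsc{Score} line by a free real variable $s_j$. This gives a plain program with input $z=(x,s)\in\R^{d+m}$, which we call the \emph{open program}. For two of its vectors, put
\[
\Sigma_{hh'}(z,z')=\lim_{n\to\infty}n^{-1}h(z;\theta_0)^\top h'(z';\theta_0).
\]
The original program is \emph{centered} if $\Sigma_{hh'}(z,z)=0$ for all $z$ whenever $h,h'$ are the arguments of a \textsc{Score} line. Without this condition, that line would be of order $\sqrt n$ for some $z$. Attention scores and readouts are centered by symmetry.

If the $j$-th \textsc{Score} line has arguments $h,h'$, define
\[
F_{\theta,j}(z)=n^{-1/2}h(z;\theta)^\top h'(z;\theta).
\]
The field $F_\theta:\R^{d+m}\to\R^m$ is \emph{triangular}: its $j$-th component depends only on $x,s_1,\dots,s_{j-1}$. For a triangular field $\Phi$, let $S[\Phi](x)$ be the unique solution of $s=\Phi(x,s)$. It is obtained by composing the components of $\Phi$. By construction,
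\begin{equation}\label{eq:closed}
s(x;\theta)=S[F_\theta](x).
\end{equation}

\subsubsection*{Program execution}
Fix training inputs $x^1,\dots,x^P$, a smooth loss $\ell:(\R^m)^P\to[0,\infty)$, and a learning rate $\eta_A\ge0$ for each $\sA$-var. For a smooth triangular field $\Phi$, set
\begin{gather*}
\cL(\Phi)=\ell\big(S[\Phi](x^1),\dots,S[\Phi](x^P)\big),\qquad z_a[\Phi]=\big(x^a,S[\Phi](x^a)\big),\\
\lambda_a[\Phi]=\big(I-\partial_s\Phi(z_a[\Phi])\big)^{-\top}\nabla_a\ell .
\end{gather*}
Here $\nabla_a\ell$ is the gradient in the $a$-th argument, evaluated at the same scores. The inverse exists because $\partial_s\Phi$ is strictly triangular. Differentiating $s=\Phi(x,s)$ shows that the derivative of $\cL$ in a triangular direction $\psi$ is $\sum_a\lambda_a[\Phi]\cdot\psi(z_a[\Phi])$.

\begin{itemize}
\item \emph{Finite width.} The weights follow the gradient flow $\dot A=-\eta_A\nabla_A\cL(F_\theta)$ from $\theta_0$. This is the neural tangent parametrization, in which the learning rate of $W$ is $\eta_A/n$. The tangent kernel of the open program is
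\[
\Theta_\theta(z,z')=\sum_A\eta_A\,D_AF_\theta(z)\,D_AF_\theta(z')^\top\in\R^{m\times m}.
\]
\item \emph{Infinite width.} We show below that the limits
\[
\cK(z,z')=\lim_{n\to\infty}\Cov\big(F_{\theta_0}(z),F_{\theta_0}(z')\big),\qquad
\Theta(z,z')=\lim_{n\to\infty}\Theta_{\theta_0}(z,z')
\]
exist and are smooth. They are computed from plain programs through \eqref{eq:gram} and \eqref{eq:Kr}. Let $G$ be the centered Gaussian field with covariance $\cK$. The infinite-width network at time $t$ is $S[\Phi_t]$, where
\begin{equation}\label{eq:flow}
\partial_t\Phi_t(z)=-\sum_{a=1}^P\Theta\big(z,z_a[\Phi_t]\big)\,\lambda_a[\Phi_t],\qquad\Phi_0=G.
\end{equation}
\end{itemize}
Let $\cH$ be the reproducing kernel Hilbert space of $\Theta$. Equation \eqref{eq:flow} is the gradient flow of $\cL$ on $G+\cH$, and it has a unique global solution there (Subsection~\ref{sec:training}). Although $\Theta$ is constant, the points $z_a[\Phi_t]$ move, and $S[\Phi]$ is nonlinear in $\Phi$.

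\subsubsection*{Structural constants}
Fix a compact set $\cX\subset\R^d$ containing the training inputs. The letter $C$ denotes finite constants that may depend on the program, on $\cX$, on the training problem and on the fixed parameters of a statement. They never depend on $n$.

\subsection{Main results}
At initialization the limit is the deep Gaussian process $S[G]$. In the first theorem, $\W_p$ is the Wasserstein distance on $C(\cX;\R^m)$ with the uniform norm.

\begin{theorem}[Initialization]\label{thm:init}
For every centered program, every $p\ge1$ and every $\eps>0$,
\[
\W_p\big(s(\cdot\,;\theta_0),\,S[G]\big)\le Cn^{-1/2+\eps}.
\]
\end{theorem}

The exponent $1/2$ is optimal in this class. Indeed, for $g=W\one$, the score $n^{-1/2}\sum_i(g_i^2-1)$ has third moment $8/\sqrt n$ and bounded fourth moment. Its $\W_2$ distance from its Gaussian limit is therefore at least a constant times $n^{-1/2}$.

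For unbounded training times we use the following condition, which Proposition~\ref{prop:positive} verifies for transformers.
\begin{itemize}
\item[(P)] The loss is $\frac12\sum_a(s_m(x^a)-y_a)^2$. The output is $n^{-1/2}o^\top h$, where $o$ has a positive learning rate and is used nowhere else. The smallest eigenvalue of the matrix $\big(\Sigma_{hh}((x^a,s^a),(x^b,s^b))\big)_{a,b\le P}$ is bounded away from zero, uniformly in $s^1,\dots,s^P\in\R^m$.
\end{itemize}

\begin{theorem}[Training]\label{thm:train}
Consider a centered program, $\eps,\delta>0$, and one of the following cases.
\begin{enumerate}
\item[(i)] Gradient flow on $I=[0,T]$, with $T<\infty$.
\item[(ii)] Gradient descent on $I=\{0,\dots,T\}$. Here both flows are replaced by their Euler schemes with unit step, and the loss may change from step to step.
\item[(iii)] Gradient flow on $I=[0,\infty)$, under condition \textup{(P)}.
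\end{enumerate}
For all large $n$ there is a coupling of $\theta_0$ and $G$ under which, with probability at least $1-\delta$,
\begin{equation}\label{eq:train}
\sup_{t\in I}\sup_{x\in\cX}\big|s(x;\theta_t)-S[\Phi_t](x)\big|\le Cn^{-1/2+\eps}.
\end{equation}
On the same event, with $z_t(x)=(x,S[\Phi_t](x))$, any two vectors of the program satisfy
\begin{equation}\label{eq:features}
\sup_{t\in I}\sup_{x,x'\in\cX}\Big|\frac1nh(x;\theta_t)^\top h'(x';\theta_t)-\Sigma_{hh'}\big(z_t(x),z_t(x')\big)\Big|\le Cn^{-1/2+\eps}.
\end{equation}
In case \textup{(iii)}, both training losses are also at most $Ce^{-t/C}$ on this event.
\end{theorem}

By \eqref{eq:features}, the hidden representations change whenever the scores do. Our last result shows that this gives the limit an ability that kernel methods lack.

Consider the following retrieval task. The input consists of two keys $\xi_1,\xi_2\sim\cN(0,2I_d)$ and two uniform signs $v_1,v_2$, all independent. For an unknown unit vector $u\in\R^d$, the label $y_u$ is the sign $v_j$ whose key maximizes $u\cdot\xi_j$. The risk of a predictor $f$ is $\E(f-y_u)^2$. We use one head with a learned query:
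\begin{equation}\label{eq:retrieval}
s_j=\frac{q^\top E\xi_j}{\sqrt{nd}},\qquad f=\frac1{\sqrt n}\,o^\top\sum_{j=1}^2\softmax(s_1,s_2)_j\,v_j\,e .
\end{equation}
The parameters $q,o,e\in\R^n$ and $E\in\R^{n\times d}$ start standard Gaussian. They are trained together by gradient flow on the mean squared error of $P$ independent samples. The learning rates are $d/2$ for $q,E$ and $1/2$ for $o,e$.

\begin{theorem}[Separation from kernel methods]\label{thm:separation}\leavevmode
\begin{enumerate}
\item[(a)] For all $\eps,\delta>0$ there are $T$ and $C_0$, independent of $d$ and $u$, with the following property. If $P\ge C_0d$, then for all large $n$ the network \eqref{eq:retrieval} has risk at most $\eps$ at time $T$, with probability at least $1-\delta$.
\item[(b)] For every odd $k$ there are $\eps_k,c_k>0$ with the following property. Let $u$ be uniform on the sphere, and let $V$ be a random subspace of $L^2$, independent of $u$, of dimension at most $c_kd^k$. Then every predictor in $V$ has expected risk at least $\eps_k$.
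\end{enumerate}
\end{theorem}

A kernel method with kernel $\kappa$ and initial function $f_0$ returns an element of the span of $f_0,\kappa(x^1,\cdot),\dots,\kappa(x^P,\cdot)$. Part (b) therefore applies to every kernel chosen without the labels, random or not.

\subsubsection*{Scope and comparison with existing limits}
For multilayer perceptrons, the neural tangent parametrization leads to a kernel limit without feature learning \cite{JGH18,YH21}. The kernel limit was extended to general architectures in \cite{YL21}, for programs whose internal scalars have deterministic limits. Theorems~\ref{thm:train} and~\ref{thm:separation} show that it does not extend to \eqref{eq:attention}. Theorem~\ref{thm:init} supplies the quantitative theory for the fluctuation scaling that is left aside in \cite[Section~2.2]{AMT26}. It needs no non-degeneracy of the limiting Gaussian variables.

Our results do not contain those of \cite{AMT26}, which allow Lipschitz activations and unrelated widths, and lose no factor $n^\eps$. We need smoothness. This includes GELU, SiLU, gated units, softmax and regularized layer normalization, but excludes ReLU. Depth, context length and sample size are fixed as $n\to\infty$. The training bounds hold in probability, and we do not prove them in $\W_p$.

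\subsubsection*{Structure of the proof}
The scores depend on the weights and are fed into later lines, which may reuse those weights. Identity \eqref{eq:closed} removes this difficulty, provided that $F_\theta$ is controlled as a function of all possible scores. Gram matrices then degenerate as two arguments approach each other, so we avoid inverting them.

Two estimates for plain programs replace Gaussian conditioning. First, the mean of an empirical average is within $O(1/n)$ of its limit. Second, $F_\theta$ has a Hessian in $\theta$ of order $n^{-1/2+\eps}$. The second estimate makes $F_{\theta_0}$ nearly Gaussian, through a second-order Poincar\'e inequality that involves no covariance matrix. The first controls the mean of $F_{\theta_0}$ and the square root of its covariance. During training, $\theta$ stays in a ball on which $\Theta_\theta$ is nearly constant, and so $F_{\theta_t}$ approximately solves \eqref{eq:flow}.

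\subsubsection*{Related works}
Hron, Bahri, Sohl-Dickstein and Novak \cite{HBSN20} observed that one head with the scaling \eqref{eq:attention} has a non-Gaussian limit. The closest rigorous result is that of Sakai, Karakida and Imaizumi \cite{SKI25}, who identify the conditionally Gaussian limit of a single attention layer at initialization. Physics methods are used in \cite{DYZ23} for deep transformers at initialization, and in \cite{BCP24} for training in mean-field parametrizations.

The form of our limit has a precedent in wide networks with a narrow layer. These converge to deep Gaussian processes \cite{APH20} and do not linearize \cite{LZB20}. Their training is described by coupled kernel equations in \cite{Lit21}. Our starting observation is that scores play the role of such a layer, even though a wide residual stream bypasses them and weights may be shared across them.

Quantitative Gaussian limits for fully connected networks appear in \cite{BT24,FHMNP25}, and for trained shallow networks in \cite{MAT25}. Rates for computations with transposes appear in \cite{YL23,Ree25}. Wen, Bietti, Ghosh, Misiakiewicz and Wu \cite{Wen26} develop a second-order theory of tensor programs by Gaussian conditioning, in order to study hyperparameter transfer. Here the fluctuations are fed back into the program and trained, which calls for functional estimates. The sources of our technical ideas are indicated where they are used.

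\subsubsection*{Structure of this work}
Section~\ref{sec:examples} works out the limit for transformers. Section~\ref{sec:tech} contains the estimates for plain programs and the Gaussian approximation lemma. Section~\ref{sec:proofs} proves the three theorems.

\section{Examples and Extensions}\label{sec:examples}

\subsection{Examples}

\subsubsection*{Deep transformer}
Let $x=(x_1,\dots,x_N)$ be a sequence of tokens, which may include positional coordinates. Start from $h_i=Ex_i$, with $E$ standard Gaussian. Repeat the following block $L\ge1$ times, with new weights each time:
\begin{align*}
\hat h_i&=\LN(h_i),&
s_{ij}&=n^{-1/2}(W^q\hat h_i)^\top(W^k\hat h_j),\\
h_i'&=h_i+W^v\textstyle\sum_j\softmax(s_{i\cdot})_j\,\hat h_j,&
h_i&\leftarrow h_i'+W^{(2)}\phi\big(W^{(1)}\LN(h_i')\big).
\end{align*}
The output is $n^{-1/2}o^\top h_N$. The map $\LN$ subtracts the empirical mean and divides by $\sqrt{c+\eps_0}$, where $c$ is the empirical variance and $\eps_0>0$. It is allowed because $(c+\eps_0)^{-1/2}$ extends from $[0,\infty)$ to a tame function.

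In the open program, the vectors $\hat h_i$ and $h_N$ do not depend on any $W^q$ or $W^k$, nor on $o$. Averaging over these weights shows that the program is centered. It also shows that the components of $G$ belonging to different blocks, and to the output, are independent. The covariance is $\Sigma_{h_Nh_N}$ for the output, and within one block it is
\[
\cK_{ij,i'j'}(z,z')=\Sigma_{\hat h_i\hat h_{i'}}(z,z')\,\Sigma_{\hat h_j\hat h_{j'}}(z,z').
\]

\begin{proposition}\label{prop:positive}
Suppose that $\phi$ is tame and not a polynomial, and that the last tokens $x_N^1,\dots,x_N^P$ are nonzero and pairwise non-proportional. Then the eigenvalue bound in \textup{(P)} holds for this transformer.
\end{proposition}

\begin{proof}
The open program depends on the scores only through the attention weights. Regard these as inputs, ranging over a product of closed simplices. The matrix in (P) is continuous in them by Proposition~\ref{prop:bias}. By compactness, it suffices to prove that it is positive definite for each choice of attention weights.

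There are no transposes. In the limit, a coordinate of each \textsc{MatMul} line is therefore a centered Gaussian variable. Lines with different $\sA$-vars are independent, and lines with the same $\sA$-var have as covariance the kernel $\Sigma$ of their parents \cite{Yan19}. In the last block, a coordinate of $h_N'$ is thus the sum of a coordinate of $Ex_N^a$ and an independent centered Gaussian term. For $a=1,\dots,P$, these variables are nonzero and pairwise non-proportional. Layer normalization multiplies each by a positive constant. Hence the last pre-activations can be written as $\omega_a\cdot Z$, with $Z$ standard Gaussian and the $\omega_a$ nonzero and pairwise non-proportional.

The matrix in (P) dominates $(\E\,\phi(\omega_a\cdot Z)\phi(\omega_b\cdot Z))_{a,b}$, which is the contribution of the last $W^{(2)}$. Suppose that $\sum_bc_b\phi(\omega_b\cdot Z)$ vanishes identically, and fix $a$. For each $b\ne a$, differentiate in a direction orthogonal to $\omega_b$ but not to $\omega_a$. This gives $c_a\phi^{(P-1)}\equiv0$, so $c_a=0$.
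\end{proof}

\subsubsection*{Attention-only transformer}
The limit is finite-dimensional in the following situation. Suppose that $F_\theta(z)=\Psi(z)\omega(\theta)$, where the matrix $\Psi(z)$ is deterministic and independent of $n$. Suppose also that
\begin{equation}\label{eq:finite}
\cK(z,z')=\Psi(z)K_0\Psi(z')^\top,\qquad\Theta(z,z')=\Psi(z)\Theta_0\Psi(z')^\top .
\end{equation}
Then \eqref{eq:flow} is solved by $\Phi_t=\Psi\omega_t$, where $\omega_0\sim\cN(0,K_0)$ and $\dot\omega=-\Theta_0\nabla_\omega\cL(\Psi\omega)$.

Remove the normalizations and the feed-forward sublayers from the previous example, and number the blocks $l=0,\dots,L-1$. With $a^l_{ij}$ the attention weights of block $l$, define
\[
\tilde x_i^0=x_i,\quad\tilde x_i^{l+1}=\Big(\tilde x_i^l,\ \sum_ja^l_{ij}\tilde x_j^l\Big),\qquad
E_0=E,\quad E_{l+1}=[E_l,\ W_l^vE_l].
\]
The stream entering block $l$ is $E_l\tilde x_i^l$. The scores and the output are therefore
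\begin{equation}\label{eq:disentangled}
s_{ij}^l=(\tilde x_i^l)^\top M^l\tilde x_j^l,\qquad f=w^\top\tilde x_N^L,
\end{equation}
with $M^l=(W_l^qE_l)^\top W_l^kE_l/\sqrt n$ and $w=E_L^\top o/\sqrt n$.

Let $\nu_\alpha$ be the number of weight factors, including $E$, in column $\alpha$ of $E_l$. For two initializations $\theta_0,\theta^r$ with correlation $r$, the Gaussian recursion gives $n^{-1}E_l(\theta_0)^\top E_l(\theta^r)\to\mathrm{diag}(r^{\nu_\alpha})$. The limiting cross-covariance of $(M^0,\dots,M^{L-1},w)$ is thus diagonal, with entries $r^{\nu_\alpha+\nu_\beta+2}$ and $r^{\nu_\alpha+1}$. For unit learning rates, \eqref{eq:Kr} identifies $\Theta_0$ as its derivative at $r=1$. Consequently, the limit is the model \eqref{eq:disentangled}, started from independent standard Gaussian entries and trained by
\[
\dot M^l_{\alpha\beta}=-(\nu_\alpha+\nu_\beta+2)\frac{\partial\cL}{\partial M^l_{\alpha\beta}},\qquad
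\dot w_\alpha=-(\nu_\alpha+1)\frac{\partial\cL}{\partial w_\alpha}.
\]
The model \eqref{eq:disentangled} is the \emph{disentangled transformer}, introduced as a simplification in \cite{FWC23,NDL24}. Theorem~\ref{thm:train} shows that, with this initialization and these learning rates, it is the exact wide limit of the ordinary attention-only architecture.

\subsection{Extensions}

\subsubsection*{Other attention architectures}
A fixed number of heads is handled by splitting vectors into blocks, and a causal mask only changes the softmax. The blocks may share their weights, and queries and keys may be normalized. In each case, the symmetry $W^q\mapsto-W^q$ of the open program gives centering. Theorems~\ref{thm:init} and~\ref{thm:train} therefore apply.

\subsubsection*{Kernels with nonzero limit}
By Proposition~\ref{prop:bias}, $\Sigma_{hh'}$ is tame. Hence $\sqrt n\,(n^{-1}h^\top h'-\Sigma_{hh'}(z,z))$ is a centered score, obtained by pairing a \textsc{NonLin} line with $\one$. Theorem~\ref{thm:init} thus contains a quantitative central limit theorem for all \textsc{Kernel} lines.

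\subsubsection*{No feedback}
If the output is the only score, then $S[\Phi]=\Phi$, and \eqref{eq:flow} is the usual tangent kernel flow. Theorem~\ref{thm:train} then gives a rate in the classical limit for any smooth architecture.

\section{Technical lemmas}\label{sec:tech}

All programs in this section are plain, with input $z\in\R^{d'}$. Products of vectors are componentwise, and $\av h=n^{-1}\sum_ih_i$. A \emph{scalar} is a quantity $\av h$, where $h$ is a vector of a plain program. Sums and products of scalars are scalars. We write $B_\rho=[-\rho,\rho]^{d'}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. We always take $p\ge2$. The symbol $C_z$ stands for $C(1+|z|)^q$, where $q$ depends neither on $n$ nor on $p$.

Let $\gamma$ be a standard Gaussian vector. We use the $L^p$ Poincar\'e inequality \cite{Pis86} and Meyer's inequality for the divergence \cite[Section~1.5]{Nua06}:
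\begin{align}
\|f(\gamma)-\E f(\gamma)\|_p&\le C_p\big\||\nabla f(\gamma)|\big\|_p,\label{eq:poincare}\\
\|\gamma\cdot u(\gamma)-\diver u(\gamma)\|_p&\le C_p\big\||u(\gamma)|+\|Du(\gamma)\|_{\HS}\big\|_p.\label{eq:meyer}
\end{align}
Here $f$ is locally Lipschitz with polynomial growth, $u$ is a tame vector field, and $C_p$ depends only on $p$.

We also use the following consequence of the Sobolev embedding. Suppose that a smooth random function satisfies $\|\partial^\alpha g(z)\|_p\le a$ on a unit cube, for all $|\alpha|\le k+d'$. Then its $C^k$ norm on that cube is at most $Ca$ in $L^p$.

\subsection{Derivatives and moment bounds}

A \textsc{Kernel} line is a product followed by the map $h\mapsto\Pi h$, where $\Pi_{ij}=1/n$. For an interpolation argument we need slightly more general programs. A \emph{profile} is a symmetric matrix $\Pi$ with $0\le\Pi_{ij}\le2/n$. A program with profile $\Pi$ uses this matrix in its averaging lines, and has independent weights $W_{ij}\sim\cN(0,\Pi_{ij})$. It may also use a deterministic vector $\tau\in\{\pm1\}^n$ as an extra input. The two lemmas of this subsection hold uniformly in $\Pi$ and $\tau$.

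\begin{lemma}[Differentiation]\label{lem:diff}
Let $h,k$ be vectors of a program. Let $J$ be the Jacobian of $h$ with respect to an additive perturbation of the result of some line. Then $\partial_{z_a}h$, $Jk$ and $J^\top k$ are vectors of a longer program, with the same inputs and weights, whose lines do not depend on $n$. In particular, for a scalar $c=\av h$,
\begin{equation}\label{eq:gradient}
\nabla_Wc=\frac1n\sum_lp_lq_l^\top ,
\end{equation}
where $l$ runs over the lines containing $W$, and $p_l,q_l$ are vectors of such a program.
\end{lemma}

\begin{proof}
The linearization of a line is one of the maps $W,W^\top,\Pi$, or consists of componentwise multiplications by tame functions of earlier vectors and of $z$. These maps and their transposes are again lines. The first claim follows from the chain rule, applied forwards or backwards. In \eqref{eq:gradient}, a line $Wk$ contributes $(p_l,q_l)=(J^\top\one,k)$, and a line $W^\top k$ contributes $(k,J^\top\one)$.
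\end{proof}

For the standard profile we have $\nabla_A(\sqrt n\,c)=\nabla_Wc$. Hence, for two scalars $c,c'$,
\begin{equation}\label{eq:gram}
\nabla_A(\sqrt n\,c)\cdot\nabla_A(\sqrt n\,c')=\sum_{l,l'}\av{p_lp'_{l'}}\av{q_lq'_{l'}}
\end{equation}
is again a scalar. In particular, the entries of $\Theta_\theta(z,z')$ are scalars of a plain program with input $(z,z')$.

Moment bounds of the following kind are due to Golikov and Yang \cite{GY22}. We give a short proof with the uniformity that we need.

\begin{lemma}[Moments]\label{lem:moments}
Let $h$ be a vector of a program, and let $\partial^\alpha$ be a partial derivative in the entries of the matrices $W$. Then $\|\partial^\alpha h_i\|_p\le C_z$ for every $i$, where the bound depends on $\alpha$ only through its order. Moreover, every scalar satisfies $\|c-\E c\|_p\le C_zn^{-1/2}$.
\end{lemma}

\begin{proof}
We argue by induction over the lines, for all $p$ and all orders at once. For a \textsc{NonLin} line, use the chain rule and H\"older's inequality. For a line $\Pi h$, use the triangle inequality.

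Consider a line $Wh$; transposes are treated in the same way. Put $k=\partial^\alpha h$. Then $\partial^\alpha(Wh)_i$ is $\sum_jW_{ij}k_j$ plus at most $|\alpha|$ entries of lower derivatives of $h$. Write $W_{ij}=\Pi_{ij}^{1/2}\gamma_j$ and $u_j=\Pi_{ij}^{1/2}k_j$, so that $\sum_jW_{ij}k_j=\gamma\cdot u$. With $\partial_{ij}=\partial/\partial W_{ij}$,
\[
|\diver u|\le\frac2n\sum_j|\partial_{ij}k_j|,\qquad
|u|^2\le\frac2n\sum_jk_j^2,\qquad
\|Du\|_{\HS}^2\le\frac4{n^2}\sum_{j,l}(\partial_{il}k_j)^2 .
\]
Apply \eqref{eq:meyer} conditionally on all other weights, and then use the induction hypothesis. This proves the first claim.

For the second claim, note that $\|n^{-1}p_lq_l^\top\|_{\HS}^2=\av{p_l^2}\av{q_l^2}$. By \eqref{eq:gradient}, $\|\nabla_Wc\|_{\HS}$ is therefore at most $C_z$ in $L^p$. The variances of the weights are at most $2/n$, so \eqref{eq:poincare} concludes.
\end{proof}

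\subsection{The bias of a scalar}

We interpolate between one network of width $2n$ and two independent networks of width $n$. This idea comes from the work of Guerra and Toninelli on spin glasses \cite{GT02}.

\begin{proposition}\label{prop:bias}
For the standard profile, every scalar satisfies
\[
|\E c(z)-\bar c(z)|\le C_z/n,\qquad\|c(z)-\bar c(z)\|_p\le C_z/\sqrt n.
\]
The function $\bar c$ is tame, and the same bounds hold for all derivatives in $z$.
\end{proposition}

\begin{proof}
Work at width $n'=2n$. Let $\tau$ equal $1$ on the first $n$ coordinates and $-1$ on the others. For $t\in[0,1]$, use the profile $\Pi^t_{ij}=(1+t\tau_i\tau_j)/n'$. At $t=0$, the quantity $c=\av h$ is the original scalar at width $2n$. At $t=1$, it is the average of two independent copies of that scalar at width $n$. For $0<t<1$, Gaussian integration by parts gives
\begin{equation}\label{eq:interpolation}
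\frac d{dt}\E c=\E\,\partial_tc+\frac1{2n'}\sum_W\sum_{i,j}\tau_i\tau_j\,\E\,\partial_{ij}^2c ,
\end{equation}
where $\partial_t$ acts on the averaging lines. We show that the right side is bounded by $C_z/n$.

Call a vector \emph{symmetric} if it belongs to a program that does not use $\tau$ as an input. Exchanging the two halves of the coordinates preserves $\Pi^t$ and the law of the weights, and it reverses $\tau$. Hence $\E\av{\tau a}=0$ for symmetric $a$. Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:odd}
\E\big|\av{\tau a}\av{\tau b}\big|\le C_z/n\qquad\text{for symmetric }a,b.
\end{equation}
An averaging line $\Pi^tk$ contributes $\av{\tau\,J^\top\one}\av{\tau k}$ to $\partial_tc$, with $J$ as in Lemma~\ref{lem:diff}. So \eqref{eq:odd} bounds the first term of \eqref{eq:interpolation}.

By \eqref{eq:gradient}, the second term is half the expectation of a finite sum of expressions
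\[
\frac1{n'^2}\sum_{i,j}\tau_i\tau_j\,q_j\,\partial_{ij}p_i\qquad\text{and}\qquad
\frac1{n'^2}\sum_{i,j}\tau_i\tau_j\,p_i\,\partial_{ij}q_j,
\]
with symmetric vectors $p,q$. Transposing $W$ exchanges the two types, so consider the first. Differentiate each occurrence of $W$ in the program computing $p$, and let $J$ be the Jacobian of $p$ with respect to that line.

A line $W^\top k$ contributes $J_{ij}k_i$ to $\partial_{ij}p_i$. The resulting expression is $\av{\tau k\,J(\tau q)}/n'$. Its expectation is bounded by $C_z/n$, by Lemmas~\ref{lem:diff} and~\ref{lem:moments}.

A line $Wk$ contributes $J_{ii}k_j$. The resulting expression is
\[
\Big(\frac1{n'}\sum_i\tau_iJ_{ii}\Big)\av{\tau qk}=\E_g\big[\av{\tau\,g\,(Jg)}\av{\tau qk}\big].
\]
Here $g=W'\one$ for a new matrix $W'$ with profile $\Pi^t$. It is standard Gaussian because the rows of $\Pi^t$ sum to one. The vectors $g\,(Jg)$ and $qk$ are symmetric, so \eqref{eq:odd} applies.

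Integrating in $t$, we find that the means of $c$ at widths $n$ and $2n$ differ by at most $C_z/n$. Sum this bound over the widths $2^jn$, and use the master theorem to identify the limit. This gives the first estimate, and Lemma~\ref{lem:moments} gives the second.

Finally, each $\partial_z^\alpha c$ is a scalar. The functions $\partial_z^\alpha\E c$ therefore converge locally uniformly, and they are bounded by $C_z$. Thus $\bar c$ is tame, and $\partial_z^\alpha\bar c$ is the limit of $\partial_z^\alpha c$.
\end{proof}

From now on the profile is the standard one.

\subsection{Perturbations of the weights}

The role of a small Hessian in wide networks was emphasized in \cite{LZB20}. It is the open program that has this property.

\begin{proposition}\label{prop:ball}
Let $c$ be a scalar, and fix $k,p,R$ and $\eps>0$. For every $\rho\ge1$, the random variable
\[
\sup_{|\theta-\theta_0|\le R}\Big(\|c(\cdot\,;\theta)-\bar c\|_{C^k(B_\rho)}+\sqrt n\sup_{z\in B_\rho}\|\nabla_\theta^2c(z;\theta)\|_{\op}\Big)
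\]
has $L^p$ norm at most $C\rho^Cn^{-1/2+\eps}$.
\end{proposition}

\begin{proof}
Derivatives in $z$ are scalars, so we may take $k=0$. Extend the program to include the vectors in \eqref{eq:gradient}, and set
\[
M=2+R+\rho+\max_W\|W(\theta_0)\|_{\op}+\max_{h,i}\sup_{z\in B_\rho}|h_i(z;\theta_0)|.
\]
The operator norms have bounded moments of every order. By Lemma~\ref{lem:moments} and the Sobolev embedding, each $\sup_z|h_i|$ is at most $C\rho^C$ in every $L^q$. Bound the maximum over $i$ by the $\ell^q$ norm, with $q$ large. This gives $\|M^a\|_p\le C\rho^Cn^\eps$ for every fixed $a$.

Let $|\theta-\theta_0|\le R$ and $z\in B_\rho$. We claim that every vector satisfies
\begin{equation}\label{eq:l2}
|h(z;\theta)-h(z;\theta_0)|\le CM^C.
\end{equation}
This follows by induction over the lines. For a \textsc{MatMul} line, with a superscript $0$ for values at $\theta_0$,
\[
|Wh-W^0h^0|\le\|W\|_{\op}|h-h^0|+Rn^{-1/2}|h^0|\le M|h-h^0|+M^2 .
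\]
Averaging lines are contractions. The arguments of a \textsc{NonLin} line have entries bounded by $CM^C$, by induction, so the mean value theorem applies. This proves \eqref{eq:l2}. In particular, $|c(z;\theta)-c(z;\theta_0)|\le CM^Cn^{-1/2}$. Together with Proposition~\ref{prop:bias} and the Sobolev embedding, this bounds the first term.

By \eqref{eq:l2}, all entries are bounded by $CM^C$ throughout the ball. The same induction, applied to differentials, gives $\|D_\theta h\|_{\op}\le CM^C$ there. Now differentiate $\nabla_Ac=n^{-3/2}\sum_lp_lq_l^\top$ in a unit direction. In each term, one factor has norm at most $CM^C$ and the other at most $CM^C\sqrt n$. Thus $\|\nabla_\theta^2c\|_{\op}\le CM^C/n$.
\end{proof}

\subsection{Gaussian approximation without non-degeneracy}

Second-order Poincar\'e inequalities were introduced by Chatterjee \cite{Cha09} and applied to networks in \cite{BFF23}. The next version has no dependence on the covariance. Its proof uses a martingale coupling of the kind employed in \cite{EMZ20}.

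\begin{lemma}\label{lem:gaussian}
Let $f:\R^k\to\R^D$ be tame, let $\gamma$ be standard Gaussian, and put $\kappa=\max_{a\le D}\big\|\|\nabla^2f_a(\gamma)\|_{\op}\big\|_p$. Then
\[
\W_p\big(f(\gamma),\,\cN(\E f(\gamma),\Cov f(\gamma))\big)\le C_pD^{3/2}\kappa ,
\]
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
We may assume that $\E f(\gamma)=0$ and, after adding dummy variables, that $k\ge D$. Let $X$ be a Brownian motion in $\R^k$, and put $U_t(y)=\E\,Df(y+\sqrt{1-t}\,\gamma)$. It\^o's formula gives $f(X_1)=\int_0^1U_t(X_t)\,dX_t$.

For a matrix $U$, write $[U]=(UU^\top)^{1/2}$. Choose a measurable polar decomposition $U_t(X_t)=[U_t(X_t)]\,O_t$ with $O_tO_t^\top=I_D$. By L\'evy's theorem, $\beta_t=\int_0^tO_r\,dX_r$ is a Brownian motion in $\R^D$. We compare
\[
f(X_1)=\int_0^1[U_t(X_t)]\,d\beta_t\qquad\text{with the Gaussian vector}\qquad Y=\int_0^1\E\,[U_t(X_t)]\,d\beta_t .
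\]
The Araki--Yamagami inequality \cite{AY81} states that $\|[U]-[U']\|_{\HS}\le\sqrt2\,\|U-U'\|_{\HS}$. Each entry of $y\mapsto[U_t(y)]$ is therefore locally Lipschitz, with squared gradient at most
\[
2\sum_{a\le D}\big\|\E\,\nabla^2f_a(y+\sqrt{1-t}\,\gamma)\big\|_{\op}^2 .
\]
By \eqref{eq:poincare} and Jensen's inequality, each of the $D^2$ entries of $[U_t(X_t)]$ is within $C_p\sqrt D\,\kappa$ of its mean in $L^p$. The Burkholder--Davis--Gundy inequality gives $\|f(X_1)-Y\|_p\le C_pD^{3/2}\kappa$.

It remains to correct the covariance. Let $(Y_1,Y_2)$ be a centered Gaussian pair with the same joint covariance as $(f(X_1),Y)$. Then $Y_1$ has the target law and $Y_2$ has the law of $Y$. By the equivalence of Gaussian moments,
\[
\|Y_1-Y_2\|_p\le C_p\|Y_1-Y_2\|_2=C_p\|f(X_1)-Y\|_2 .
\]
The triangle inequality for $\W_p$ concludes.
\end{proof}

\section{Proof of main results}\label{sec:proofs}

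We apply Section~\ref{sec:tech} to the open program, so that $d'=d+m$. We will use the following stability estimate for triangular fields. If $(x,S[\Phi](x))$ and $(x,S[\Phi'](x))$ both lie in $B_\rho$, then
\begin{equation}\label{eq:stability}
|S[\Phi](x)-S[\Phi'](x)|\le C\big(1+\|\Phi\|_{C^1(B_\rho)}\big)^m\,\|\Phi-\Phi'\|_{C^0(B_\rho)} .
\end{equation}
Indeed, the error in coordinate $j$ is at most $\|\Phi-\Phi'\|_{C^0}$ plus $\|\Phi\|_{C^1}$ times the sum of the earlier errors.

\subsection{The limit of the open program}

Write $F=F_{\theta_0}$. Each component of $F$ equals $\sqrt n\,c$ for a scalar $c$, and centering means that $\bar c\equiv0$. Proposition~\ref{prop:bias} therefore gives
\begin{equation}\label{eq:Fmoments}
|\E F(z)|\le C_zn^{-1/2},\qquad\|\partial_z^\alpha F(z)\|_p\le C_z .
\end{equation}
Let $\theta'$ be an independent copy of $\theta_0$, and put $\theta^r=r\theta_0+\sqrt{1-r^2}\,\theta'$. Gaussian integration by parts gives, for $0\le r\le1$,
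\begin{equation}\label{eq:Kr}
\Cov\big(F_{\theta_0}(z),F_{\theta^r}(z')\big)=\int_0^r\E\big[(D_\theta F)_{\theta_0}(z)\,(D_\theta F)_{\theta^u}(z')^\top\big]\,du .
\end{equation}
As in \eqref{eq:gram}, the entries inside the expectation are scalars of a plain program. This program has weights $\theta_0,\theta'$ and input $(z,z',u,\sqrt{1-u^2})$. By Proposition~\ref{prop:bias}, the integrand converges at rate $1/n$, uniformly in $u$, and so do its derivatives in $(z,z')$. Hence $\cK$ exists and is tame, and
\begin{equation}\label{eq:cov}
\big|\Cov(F(z),F(z'))-\cK(z,z')\big|\le C_{(z,z')}/n .
\end{equation}
The Gaussian field $G$ thus has a smooth version. This version is triangular, and $\|\partial_z^\alpha G(z)\|_p\le C_z$.

\begin{proposition}\label{prop:functional}
Fix $k,p$ and $\eps>0$. For all $n$ and all $\rho\ge1$, there is a coupling of $\theta_0$ and $G$ such that
\[
\big\|\|F-G\|_{C^k(B_\rho)}\big\|_p\le C\rho^Cn^{-1/2+\eps}.
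\]
\end{proposition}

\begin{proof}
Let $\chi$ be smooth, equal to one on $B_1$, and supported in the interior of $B_2$. Expand $\chi(z/\rho)F(z)$ and $\chi(z/\rho)G(z)$ in real Fourier series on $B_{2\rho}$. For an integer $\Lambda\ge1$, let $\hat F,\hat G\in\R^D$ collect the coefficients whose index $\nu\in\mathbb Z^{d'}$ satisfies $|\nu|_\infty\le\Lambda$. Then $D\le C\Lambda^{d'}$.

By integration by parts and \eqref{eq:Fmoments}, the coefficients of index $\nu$ have $L^p$ norm at most $C_a\rho^{C_a}(1+|\nu|)^{-a}$, for every $a$. The same is true for $G$. Hence, for every $a$, the two discarded tails have $C^k$ norm at most $C_a\rho^{C_a}\Lambda^{-a}$ in $L^p$.

Each coordinate of $\hat F$ is an average of a component of $F$ against a bounded function. By Proposition~\ref{prop:ball}, its Hessian in $\theta$ has operator norm at most $C\rho^Cn^{-1/2+\eps/2}$ in $L^p$. Lemma~\ref{lem:gaussian} then compares $\hat F$ with the Gaussian vector that has the same mean and covariance. By \eqref{eq:Fmoments}, $|\E\hat F|\le C\rho^C\sqrt{D/n}$. By \eqref{eq:cov},
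\[
\big\|(\Cov\hat F)^{1/2}-(\Cov\hat G)^{1/2}\big\|_{\op}\le\big\|\Cov\hat F-\Cov\hat G\big\|_{\op}^{1/2}\le C\rho^C\sqrt{D/n}.
\]
Together these bounds give $\W_p(\hat F,\hat G)\le C\rho^CD^{3/2}n^{-1/2+\eps/2}$.

Take an optimal coupling of $\hat F$ and $\hat G$, and extend it to $(\theta_0,G)$ using conditional laws. The $C^k$ norm of a truncated series is at most $C\Lambda^k\sqrt D$ times the Euclidean norm of its coefficients. Therefore
\[
\big\|\|F-G\|_{C^k(B_\rho)}\big\|_p\le C_a\rho^{C_a}\big(\Lambda^{k+2d'}n^{-1/2+\eps/2}+\Lambda^{-a}\big).
\]
Choose $\Lambda=\lceil n^{\eps/(2k+4d')}\rceil$, and then take $a$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:init}}

We may assume $p\ge2$. The growth exponent in \eqref{eq:Fmoments} does not depend on $p$. Apply the Sobolev embedding on each cube of the unit lattice, and sum over the cubes. For a large fixed $q$, this shows that
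\[
\Gamma=2+\sup_z\,(1+|z|)^{-q}\big(|F(z)|+|DF(z)|+|G(z)|+|DG(z)|\big)
\]
has moments of every order bounded uniformly in $n$, under any coupling.

By triangularity, the points $(x,S[F](x))$ and $(x,S[G](x))$, $x\in\cX$, lie in $B_{\rho_*}$ with $\rho_*=C\Gamma^C$. On this cube, the $C^1$ norm of $G$ is at most $C\Gamma^C$. By \eqref{eq:stability}, for any $\rho\ge1$,
\[
\sup_{x\in\cX}|S[F](x)-S[G](x)|\le C\Gamma^C\big(\|F-G\|_{C^0(B_\rho)}+\one_{\{\rho_*>\rho\}}\big).
\]
Use the coupling of Proposition~\ref{prop:functional}, with exponent $2p$ and with $\eps/2$ in place of $\eps$. Take $\rho=n^a$, where $a>0$ is so small that the factor $\rho^C$ there is at most $n^{\eps/2}$. The probability that $\rho_*>\rho$ decays faster than every power of $n$. The Cauchy--Schwarz inequality and \eqref{eq:closed} finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:train}}\label{sec:training}

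We may assume $\eps<1/2$. Put $\delta_n=n^{-1/2+\eps}$ and $\eta_*=\max(1,\max_A\eta_A)$. We discard a bounded number of events of probability at most $\delta$; since $\delta$ is arbitrary, this suffices.

\smallskip\noindent\emph{Existence and a priori bounds.}
The kernel $\Theta$ is smooth. So the elements of $\cH$ are smooth triangular fields, $\|\psi\|_{C^k(B_\rho)}\le C_{k,\rho}\|\psi\|_{\cH}$, and $z\mapsto\Theta(\cdot,z)\lambda\in\cH$ is locally Lipschitz for each $\lambda\in\R^m$. By the reproducing property, the gradient of $\psi\mapsto\cL(G+\psi)$ is
\[
\sum_a\Theta\big(\cdot,z_a[G+\psi]\big)\lambda_a[G+\psi].
\]
It is Lipschitz on bounded sets, by triangularity and \eqref{eq:stability}. Hence \eqref{eq:flow} has a unique local solution in $G+\cH$. Since $\cL\ge0$, energy dissipation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:energy}
\|\Phi_t-G\|_{\cH}^2\le t\,\cL(G),\qquad|\theta_t-\theta_0|^2\le\eta_*t\,\cL(F_{\theta_0}).
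\end{equation}
Both flows are therefore global. By Theorem~\ref{thm:init}, we may assume that both initial losses are at most a constant $\cL_*$.

\smallskip\noindent\emph{A good event.}
Fix $R$. Call \emph{admissible} the fields $F_\theta$ with $|\theta-\theta_0|\le R$, and the fields $G+\psi$ with $\|\psi\|_{\cH}\le R$. For each fixed $\rho$, the supremum of their $C^2(B_\rho)$ norms is bounded in $L^1$, uniformly in $n$. For $G+\psi$ this is clear. For $F_\theta$ it follows from \eqref{eq:Fmoments} and the mean value theorem in $\theta$. Indeed, $|\nabla_\theta\partial_z^\alpha F_{\theta,j}|^2$ is a scalar by \eqref{eq:gram}, so Proposition~\ref{prop:ball} bounds it on the ball.

Choose $\rho_0\ge1$ with $\cX\subset[-\rho_0,\rho_0]^d$. Then choose successively constants $\rho_j\ge\rho_{j-1}$ such that, outside an event of probability $\delta$, all admissible fields are bounded by $\rho_j$ on $B_{\rho_{j-1}}$. These choices do not depend on the coupling. Put $\rho=\rho_m$. By triangularity, $(x,S[\Phi](x))\in B_\rho$ for all $x\in\cX$ and all admissible $\Phi$.

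Now use the coupling of Proposition~\ref{prop:functional} for this $\rho$. By Proposition~\ref{prop:ball} and Markov's inequality, we may also assume that $\|\Phi\|_{C^2(B_\rho)}\le C$ for all admissible $\Phi$, and that
\begin{equation}\label{eq:good}
\|F_{\theta_0}-G\|_{C^1(B_\rho)}\le C\delta_n,\qquad
\sup_{|\theta-\theta_0|\le R}\|\Theta_\theta-\Theta\|_{C^1(B_\rho\times B_\rho)}\le C\delta_n .
\end{equation}
We may assume the second bound also for the empirical kernels $\av{h(z;\theta)h'(z';\theta)}$ and their limits $\Sigma_{hh'}$. On this event, \eqref{eq:stability} gives, for admissible $\Phi$ and $\Phi'$,
\begin{equation}\label{eq:lipschitz}
|z_a[\Phi]-z_a[\Phi']|+|\lambda_a[\Phi]-\lambda_a[\Phi']|\le C\|\Phi-\Phi'\|_{C^1(B_\rho)},\qquad|\lambda_a[\Phi]|\le C .
\end{equation}
Here we used that $(I-\partial_s\Phi)^{-1}$ is a polynomial in $\partial_s\Phi$.

Let $\Delta(t)=\|F_{\theta_t}-\Phi_t\|_{C^1(B_\rho)}$. It remains to choose $R$ so that both trajectories stay in their balls, and to prove that $\Delta(t)\le C\delta_n$ on $I$. Then \eqref{eq:train} follows from \eqref{eq:stability}. Estimate \eqref{eq:features} follows from \eqref{eq:train}, the bound on the empirical kernels, and the smoothness of $\Sigma_{hh'}$.

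\smallskip\noindent\emph{Case (i).}
By \eqref{eq:energy} we can take $R^2=\eta_*T\cL_*$. The chain rule gives the exact identity
\begin{equation}\label{eq:exact}
\partial_tF_{\theta_t}=-\sum_a\Theta_{\theta_t}\big(\cdot,z_a[F_{\theta_t}]\big)\,\lambda_a[F_{\theta_t}] .
\end{equation}
Subtract \eqref{eq:flow}, and use \eqref{eq:good} and \eqref{eq:lipschitz}. This gives $\Delta(t)\le C\delta_n+C\int_0^t(\Delta(u)+\delta_n)\,du$. Gr\"onwall's lemma concludes.

\smallskip\noindent\emph{Case (ii).}
On the good event for a radius $R$, a step taken from either ball has length at most a constant $C(R)$. This uses only the bounds on the fields and kernels, which do not depend on the coupling. Put $R_0=0$ and $R_{t+1}=R_t+C(R_t)$. After we discard the corresponding events, both trajectories stay in the balls of radius $R=R_T$.

By the Hessian bound of Proposition~\ref{prop:ball}, we may assume that $F_\theta$ and $\partial_zF_\theta$ have Hessians in $\theta$ of norm at most $C\delta_n$ on this ball, for $z\in B_\rho$. By Taylor's formula, $F_{\theta_{t+1}}-F_{\theta_t}$ equals the right side of \eqref{eq:exact}, up to an error $C\delta_n$ in $C^1(B_\rho)$. Hence $\Delta(t+1)\le C(\Delta(t)+\delta_n)$, which suffices.

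\smallskip\noindent\emph{Case (iii).}
Let $r,\bar r\in\R^P$ be the residuals at finite and infinite width. At finite width, $\lambda_a=r_a\mu_a$, where $\mu_a=(I-\partial_sF_{\theta_t}(z_a))^{-\top}e_m$ has last coordinate one. By \eqref{eq:exact},
\[
\dot r=-Hr,\qquad H_{ab}=\mu_a^\top\Theta_{\theta_t}(z_a,z_b)\mu_b .
\]
In the same way $\dot{\bar r}=-\bar H\bar r$. The kernel $\Theta_\theta$ is a sum of positive semidefinite kernels, and the term coming from $o$ is $\eta_o\av{h(z)h(z')}e_me_m^\top$. By (P), there is thus a constant $\varkappa>0$, independent of $R$, such that $H,\bar H\succeq\varkappa I$ while the trajectories stay in their balls, for all large $n$.

Up to the exit time,
\[
-\frac d{dt}|r|=\frac{r^\top Hr}{|r|}\ge\sqrt{\varkappa\,r^\top Hr}\ge\sqrt{\varkappa/\eta_*}\;|\dot\theta| .
\]
The same bound holds for $\bar r$ and $\|\partial_t\Phi_t\|_{\cH}$. Both paths therefore have length at most $\sqrt{2\eta_*\cL_*/\varkappa}$. If $R$ exceeds this number, neither path exits. Then $|r|+|\bar r|\le Ce^{-\varkappa t}$, which proves the decay of the losses.

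The estimate \eqref{eq:lipschitz} also holds for $\mu_a$, so $\|H-\bar H\|_{\op}\le C(\Delta+\delta_n)$. The difference of the residuals solves $\frac d{dt}(r-\bar r)=-H(r-\bar r)-(H-\bar H)\bar r$. Since $H\succeq\varkappa I$, this gives
\[
\varkappa\int_0^t|r-\bar r|\,du\le C\delta_n+C\int_0^t(\Delta(u)+\delta_n)e^{-\varkappa u}\,du .
\]
Subtracting \eqref{eq:flow} from \eqref{eq:exact} gives
\[
\Delta(t)\le C\delta_n+C\int_0^t|r-\bar r|\,du+C\int_0^t(\Delta(u)+\delta_n)e^{-\varkappa u}\,du .
\]
Together these yield $\Delta(t)\le C\delta_n+C\int_0^t\Delta(u)e^{-\varkappa u}\,du$. The weight is integrable, so Gr\"onwall's lemma gives $\sup_{t\ge0}\Delta(t)\le C\delta_n$. \qed

\subsection{Proof of Theorem~\ref{thm:separation}}

Put $\xi=(\xi_1-\xi_2)/2\sim\cN(0,I_d)$, $v_\pm=(v_1\pm v_2)/2$ and $\sigma=\sign(u\cdot\xi)$. Then $y_u=v_++v_-\sigma$.

\smallskip\noindent\emph{The limit.}
Let $b=E^\top q/\sqrt{nd}$ and $w=o^\top e/\sqrt n$. The field $F_\theta$ of \eqref{eq:retrieval} is linear in $(w,b)$, and the program is centered. Direct computation and the law of large numbers give \eqref{eq:finite} with $K_0=\mathrm{diag}(1,I_d/d)$ and $\Theta_0=I$. With $\zeta=b\cdot\xi$, the output and the risk are
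\[
f=w(v_++v_-\tanh\zeta),\qquad\cR(w,b)=\tfrac12(w-1)^2+\tfrac12\E(w\tanh\zeta-\sigma)^2 .
\]
The pair $(w,b)$ can be read from the scores at finitely many test inputs. Apply Theorem~\ref{thm:train}(i) conditionally on the sample. At time $T$, the pair $(w,b)$ converges in law to the gradient flow of the empirical risk $\hat\cR(w,b)$, started from $\cN(0,K_0)$. Since $\cR$ is continuous, it suffices to prove (a) for this flow, with smaller $\eps$ and $\delta$.

\smallskip\noindent\emph{The population flow.}
We show that $\cR\to0$ along every trajectory of
\begin{gather*}
\dot w=1-w+\E[(\sigma-w\tanh\zeta)\tanh\zeta],\\
\dot b=w\,\E[(\sigma-w\tanh\zeta)\tanh'(\zeta)\,\xi] .
\end{gather*}
Write $b=\mu u+b_\perp$ with $b_\perp\cdot u=0$. Gaussian integration by parts gives $\dot b=w\beta u-\alpha b$, where
\[
\beta=\sqrt{2/\pi}\;\E\tanh'(b_\perp\cdot\xi)>0,\qquad
\alpha=w^2\,\frac{\E[\zeta\tanh\zeta\tanh'\zeta]}{|b|^2}-w\,\E[\sigma\tanh''\zeta].
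\]
The fraction is positive, and is read as $1$ at $b=0$. Note also that $\E[\sigma\mid\zeta]$ has the sign of $\mu\zeta$.

Since $\cR$ decreases, $w$ is bounded, and hence $|\dot b|\le C|w|$. We distinguish three regions.
\begin{itemize}
\item If $w\le0$, then $\dot w>|w|$. So $b$ travels a bounded distance in this region, and the set $\{w>0\}$ is forward invariant.
\item If $w>0$ and $\mu\le0$, then $b\cdot\dot b=w\,\E[(\sigma-w\tanh\zeta)\,\zeta\tanh'\zeta]\le0$. The inequality is strict unless $b=0$.
\item The region $w>0$, $\mu>0$ is forward invariant, because $\dot\mu=w\beta>0$ at $\mu=0$. In this region $\alpha\ge0$, so $|b_\perp|$ does not increase.
\end{itemize}
Thus $w$ and $b_\perp$ stay bounded, and $\mu$ stays bounded below.

Next, $\cR$ has no critical point. At such a point we would have $w>0$ and $\alpha b=w\beta u$. So $b=\mu u\ne0$, and $\mu>0$ by the second item. Put $\vartheta=\tanh|\zeta|$. The equation $\dot w=0$ reads $\E[(1-w\vartheta)\vartheta]=w-1$, which forces $w>1$. Let $\zeta_0>0$ solve $w\tanh\zeta_0=1$. The function $\varrho(t)=t\tanh'(t)/\tanh t=2t/\sinh2t$ is positive and decreasing on $(0,\infty)$. Hence $(1-w\vartheta)(\varrho(|\zeta|)-\varrho(\zeta_0))\ge0$, and
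\[
b\cdot\dot b=w\,\E[(1-w\vartheta)\,\vartheta\,\varrho(|\zeta|)]\ge w\,\varrho(\zeta_0)(w-1)>0 .
\]
This is a contradiction.

Every limit point of a gradient trajectory is critical, so the trajectory leaves every compact set. By the bounds above, $\mu\to+\infty$. Then $\tanh\zeta\to\sigma$ in $L^2$, and $\dot w=2(1-w)+o(1)$. Hence $w\to1$ and $\cR\to0$.

\smallskip\noindent\emph{Proof of (a).}
The evolution of $(w,\mu,|b_\perp|)$ does not depend on $d$ or $u$. The initial condition satisfies $|w|,|b|\le R$ with probability at least $1-2/R^2$; choose $R$ so that this exceeds $1-\delta/2$. By Dini's theorem there is $T=T(\eps,\delta)$ such that $\cR\le\eps/2$ at time $T$, for all these initial conditions.

In this paragraph, constants depend only on $\eps$ and $\delta$. Let $\hat\Sigma$ be the empirical second moment matrix of $\xi$. For $P\ge d$ we have $\E\|\hat\Sigma\|_{\op}\le C$. Direct differentiation gives
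\[
\|\nabla^2\hat\cR\|_{\op}\le C(1+w^2)(1+\|\hat\Sigma\|_{\op}).
\]
The population trajectory is independent of the sample, and $|w|\le C$ along it. At each of its points, $\E|\nabla\hat\cR-\nabla\cR|^2\le Cd/P$. Apply Markov's inequality to $\|\hat\Sigma\|_{\op}$ and to the time integral of this gradient error. Then apply Gr\"onwall's lemma until the two trajectories are at distance one. If $P/d$ is large, they stay within $C\sqrt{d/P}$ of each other on $[0,T]$, with probability at least $1-\delta/2$. For bounded $w$, the risk is Lipschitz uniformly in $d$. Taking $C_0$ large proves (a).

\smallskip\noindent\emph{Proof of (b).}
We use a standard dimension argument; see \cite{YS19,KMS20} for lower bounds of this type. Let $\mathrm{He}_k$ be the Hermite polynomial of degree $k$, normalized in $L^2$. Let $Q$ be the orthogonal projection onto the functions $v_-g(\xi)$ with $g$ in the $k$-th Wiener chaos. Then $Qy_u=a_k\psi_u$, where $\psi_u=\sqrt2\,v_-\mathrm{He}_k(u\cdot\xi)$. The constant $a_k$ depends only on $k$, and it is nonzero for odd $k$. Moreover, $\E[\psi_u\psi_{u'}]=(u\cdot u')^k$.

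Let $Q'$ be the orthogonal projection onto $QV$. Every $f\in V$ has risk at least $a_k^2(1-\|Q'\psi_u\|_2^2)$. Let $u'$ be an independent copy of $u$. The Cauchy--Schwarz inequality for Hilbert--Schmidt operators gives
\[
\E_u\|Q'\psi_u\|_2^2\le\sqrt{\dim V}\,\big(\E(u\cdot u')^{2k}\big)^{1/2}\le\big((2k-1)!!\,d^{-k}\dim V\big)^{1/2}.
\]
The claim follows with $c_k=1/(4\,(2k-1)!!)$ and $\eps_k=a_k^2/2$. \qed

\end{document}
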